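# Universality of Noisy Contracting Systems in Nearly Euclidean Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic contraction analysis bounds the mean square distance between noisy trajectories of a contracting system. For state-dependent metrics, Pham and Slotine stated a bound involving only the contraction rate and the noise intensity. This paper shows that no such bound exists. For any nonzero additive noise, the trajectories of any smooth Lipschitz drift can be approximated, on finite time intervals, by those of time-periodic systems contracting at a prescribed rate. The contraction metrics are flat and arbitrarily close to the identity in the Hölder norm $C^{1/2}$. The exponent $1/2$ is sharp when the noise is nondegenerate and the contraction rates are bounded above as well as below. In that setting, for uniformly bounded metrics and noise covariances of any Hölder exponent in $(1/2,1)$, the stated bound holds up to an explicit error term, and only contracting drifts can be approximated.

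## I. Introduction

A system is contracting if its flow shrinks infinitesimal displacements exponentially in some metric $M$ [1]. Pham, Tabareau and Slotine [2] quantified the effect of noise on such systems. Suppose that the drift of $da=f\,dt+\sigma\,dW$ contracts at rate $\lambda$ in a *state-independent* metric, and that $\mathrm{tr}(\sigma^\top M\sigma)\le C$. Then two independent trajectories satisfy
$$\limsup_{t\to\infty}\ \mathbb E\, d_M^2(a(t),b(t))\le C/\lambda. \tag{I.1}$$

Pham and Slotine [3] stated the same bound for all uniformly positive definite time- and state-dependent metrics. Their proof, however, neglects the change of the metric along a geodesic displaced by the noise (cf. Remark 2.1). Other treatments control two derivatives of the metric: they assume bounded second derivatives [4] or Lipschitz first derivatives [5], and give up part of the contraction rate. The recent criteria for coupled noises [6], [7] are also second-order differential conditions. This leaves open whether a weaker form of (I.1) follows from the hypotheses of [3], and how much regularity is needed to recover it.

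Here we show that these hypotheses allow *arbitrary* noisy dynamics. Fix $\lambda>0$ and a constant $\sigma\neq0$, however small. On finite time intervals, every equation $da=g(a)dt+\sigma dW$ with smooth Lipschitz $g$ is a pathwise limit of time-periodic systems satisfying the hypotheses of [3], in metrics that tend to the identity in $C^{1/2}$ (Theorem 3). The drift $g$ may be unstable or chaotic, while each approximating system, without noise, is just $\dot y=-\lambda y$ in slightly distorted coordinates. No finite function of $C$ and $\lambda$ can replace the right-hand side of (I.1) (Theorem 4).

We also prove that $1/2$ is the exact threshold in a class containing these examples when their noise is nondegenerate. Above it, (I.1) holds at every noise level, with the full rate $\lambda$, up to an error term of lower order for small noise (Theorem 2). The only possible limit drifts are then the contracting ones (Theorem 5). Theorem 2 uses no bound on any derivative of $f$ or $M$. It needs a uniformly bounded metric and two assumptions absent from [4], [5]: nondegenerate Hölder noise, and an upper bound on the contraction rates.

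Several ideas come from elsewhere. The elementary effect behind the construction is the stochastic Stokes drift of Jansons and Lythe [8], which we compute with homogenization correctors [9] and repeat at ever finer scales in the manner of Nash [10]. The exponent $1/2$ is that of Young integration [11]. It parallels the threshold $-1/2$ for equations with distributional drift, which are well posed above it [12] and can have non-unique weak solutions below it [13]. Those results assume a Besov bound on the drift, which contraction does not provide. We use the geometric rigidity of the flow [14] instead.

Section II treats discrete-time systems, and Section III derives the continuous-time bound by sampling. Section IV contains the construction and its consequences. Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean and operator norms, $|v|_M^2=v^\top Mv$, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The symbol $\nabla$ denotes gradients and Jacobians in the state, and $P:\nabla^2=\sum P_{ij}\partial_i\partial_j$. The seminorm $[u]_\alpha$ is the supremum of $|u(x,t)-u(y,t)|/|x-y|^\alpha$. In Sections II and III, $K$ and the constants in $O(\cdot)$ depend only on the dimension $n$ and the parameters $\alpha,\beta$, and in Section II also on $\kappa$.

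## II. Discrete stochastic contraction in Hölder metrics

We begin with a proposition on the effect of one noise increment. It replaces Proposition 2 of [3].

**Proposition 1.** *Let $0<\alpha\le1$, and let $M$ be a smooth metric on $\mathbb R^n$ with $\beta I\le M\le\beta^{-1}I$ and $[M]_\alpha\le H$. Let $a,b\in\mathbb R^n$, and let $\xi$ be a centered random vector with $\mathbb E|\xi|^2_{M(a)}\le D$ and $\|\xi\|_4\le\kappa\sqrt D$. Then, with $\delta=HD^{\alpha/2}$,*
$$\|d_M(a+\xi,b)\|_2\le\sqrt{d_M^2(a,b)+D}+K\sqrt D\,\delta^{1/3}.$$

*Proof.* The case $\delta=0$ is immediate, and the case $\delta\ge1$ follows from the triangle inequality. Assume $0<\delta<1$.

If $x,y$ lie within Euclidean distance $r$ of $a$, then both the segment and a minimizing geodesic joining them have Euclidean length at most $Kr$. Freezing the metric along these curves gives
$$\big|d_M(x,y)-|x-y|_{M(a)}\big|\le KHr^{1+\alpha}. \tag{II.1}$$

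Put $d=d_M(a,b)$, $R_0=\sqrt D\,\delta^{-1/3}$ and $R=\min(d,R_0)$. Let $p$ be the point at distance $R$ from $a$ on a minimizing geodesic to $b$. Since $\xi$ is centered,
$$\mathbb E|a+\xi-p|^2_{M(a)}\le|a-p|^2_{M(a)}+D.$$
Apply (II.1) to the pairs $(a+\xi,p)$ and $(a,p)$. Using $\|\xi\|_4\le\kappa R_0$ and $d_M(p,b)=d-R$, one obtains
$$\|d_M(a+\xi,b)\|_2\le\sqrt{R^2+D}+d-R+KHR_0^{1+\alpha}.$$
The first three terms sum to $\sqrt{d^2+D}$ if $R=d$, and to at most $d+D/(2R_0)$ otherwise. Both $D/R_0$ and $HR_0^{1+\alpha}$ are at most $\sqrt D\,\delta^{1/3}$. $\square$

Iterating this estimate gives a discrete contraction theorem.

**Theorem 1.** *Consider the system $a_{k+1}=f_k(a_k)+\xi_k+e_k$ under the following hypotheses.*

**(Hd1)** *The metrics $M_k$ satisfy the assumptions of Proposition 1, and $d^2_{M_{k+1}}(f_k(x),f_k(y))\le\mu\, d^2_{M_k}(x,y)$ with $0<\mu<1$.*

**(Hd2)** *Conditionally on the past, $\xi_k$ is centered and*
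$$\mathbb E|\xi_k|^2_{M_{k+1}(f_k(a_k))}\le D,\qquad \|\xi_k\|_4\le\kappa\sqrt D,\qquad \|e_k\|_2\le\bar e.$$

*Let $a_k,b_k$ be two trajectories whose noises are conditionally independent given the past, and set $u_k=\|d_{M_k}(a_k,b_k)\|_2$. Then*
$$u_k\le\sqrt{\mu^ku_0^2+2D\,\frac{1-\mu^k}{1-\mu}}+K\big(\sqrt D\,\delta^{1/3}+\bar e\big)\sum_{j=0}^{k-1}\mu^{j/2}.$$

*Proof.* Condition on the past and apply Proposition 1 to each trajectory in turn. Minkowski's inequality and (Hd1) give
$$u_{k+1}\le\sqrt{\mu u_k^2+2D}+K\big(\sqrt D\,\delta^{1/3}+\bar e\big).$$
The map $u\mapsto\sqrt{\mu u^2+2D}$ is increasing and $\sqrt\mu$-Lipschitz on $[0,\infty)$, so the result follows by induction. $\square$

**Remark 2.1 [An error term is needed].** Take $n=1$ and $M=(\Phi')^2$, where $\Phi(x)=x+\frac12\cos x$. Let $a=(2j+1)\pi$ and $b=0$, and add independent $\mathcal N(0,s^2)$ noises to both points. The mean of $\Phi(a)-\Phi(b)$ increases by $1-e^{-s^2/2}$. The increase in mean square distance is therefore unbounded as $j\to\infty$, whereas Proposition 2 of [3] bounds it by $2D$.

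## III. Continuous stochastic contraction above exponent 1/2

Consider the Itô equation
$$da=f(a,t)\,dt+\sigma(a,t)\,dW. \tag{III.1}$$
We assume that $f,\sigma,M$ are smooth, and that the state derivatives of $f$ and $\sigma$ of each order $\ge1$ are bounded on finite time intervals. No estimate will depend on these bounds. The quantitative hypotheses are as follows.

**(Hc1)** One has $\beta I\le M\le\beta^{-1}I$ and, for some $0<\lambda\le\Lambda$,
$$-2\Lambda M\le\dot M+M\nabla f+\nabla f^\top M\le-2\lambda M,\qquad \dot M=\partial_tM+(f\cdot\nabla)M.$$

**(Hc2)** One has $\mathrm{tr}(\sigma^\top M\sigma)\le C$ and $Q:=\sigma\sigma^\top\ge\beta CI$, with $C>0$.

**(Hc3)** One has $[M]_\alpha+[Q]_\alpha/C\le H$, with $1/2<\alpha<1$.

Let $\phi_{s,t}$ be the noise-free flow. We first show that it is nearly affine on short time intervals, however large $f$ may be.

**Proposition 2.** *Assume (Hc1), with $\Lambda\le\varepsilon\le1$ and $[M]_\alpha\le\varepsilon$. Fix $x$, and let $\phi=\phi_{t,t+r}$ with $0\le r\le1$. Let $A_\ell$ be the mean of $\nabla\phi$ over the ball $\mathcal B(x,\ell)$, and let $\Gamma_\ell(y)=\ell^{-n}e^{-|y-x|/\ell}$. Then $\phi$ is $K$-bi-Lipschitz and, for $0<\ell\le2$,*
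$$\int|\nabla\phi-A_\ell|\,\Gamma_\ell\,dy\le K\varepsilon(\ell^\alpha+r), \tag{III.2}$$
$$|A_\ell v|_{M(\phi(x),t+r)}=(1+O(\varepsilon))\,|v|_{M(x,t)}\quad\text{for all }v. \tag{III.3}$$

*Proof.* By (Hc1), the ratio $|\nabla\phi(y)v|_{M(\phi(y),t+r)}/|v|_{M(y,t)}$ lies in $[e^{-\varepsilon r},1]$. Thus $\phi$ is $K$-bi-Lipschitz.

Put $\Theta_0=M(x,t)^{1/2}$ and $\Theta_1=M(\phi(x),t+r)^{1/2}$. The matrix $\Theta_1\nabla\phi(y)\Theta_0^{-1}$ has positive determinant, and its singular values are $1+O(\varepsilon(|y-x|^\alpha+r))$. Its distance to $SO(n)$ is therefore $O(\varepsilon(|y-x|^\alpha+r))$.

We use the following rigidity theorem [14, Theorem 3.1], which is trivial for $n=1$. For every ball $\mathcal B$ and every $\psi\in W^{1,2}(\mathcal B,\mathbb R^n)$, there is $R\in SO(n)$ such that
$$\int_{\mathcal B}|\nabla\psi-R|^2\le K\int_{\mathcal B}\mathrm{dist}^2(\nabla\psi,SO(n)).$$
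Apply it to $\psi=\Theta_1\phi(\Theta_0^{-1}\,\cdot)$ on $\mathcal B(\Theta_0x,\ell/\sqrt\beta)$. For every $\ell>0$, it yields a rotation $R$ such that the mean of $|\nabla\phi-\Theta_1^{-1}R\Theta_0|$ over $\mathcal B(x,\ell)$ is at most $K\varepsilon(\ell^\alpha+r)$. This proves (III.3).

The same bound follows for the mean of $|\nabla\phi-A_\ell|$ over $\mathcal B(x,\ell)$, and hence for $|A_{2\ell}-A_\ell|$. By telescoping, the mean of $|\nabla\phi-A_\ell|$ over $\mathcal B(x,2^j\ell)$ is at most $K2^j\varepsilon(\ell^\alpha+r)$. Summing over dyadic annuli gives (III.2). $\square$

The next proposition puts one time step of (III.1) in the form required by Theorem 1.

**Proposition 3.** *There is $\varepsilon_0(n,\alpha,\beta)>0$ with the following property. Assume (Hc1)–(Hc3) with $C=1$ and $H,\Lambda\le\varepsilon\le\varepsilon_0$. If $a(0)=x_0$, then $a(1)=\phi_{0,1}(x_0)+\xi+e$, where $\xi$ is centered and*
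$$\mathbb E|\xi|^2_{M(\phi_{0,1}(x_0),1)}\le\frac{1-e^{-2\lambda}}{2\lambda},\qquad\|\xi\|_4\le K,\qquad\|e\|_2\le K\varepsilon.$$

*Proof.* The function $u(x,t)=\mathbb E[a(1)\mid a(t)=x]$ has bounded first and second state derivatives, and solves Kolmogorov's equation
$$\partial_tu+(\nabla u)f+\tfrac12Q:\nabla^2u=0,\qquad u(x,1)=x.$$
Hence $B=\sup|\nabla u|+[\nabla u]_\alpha$, taken over $0\le t\le1$, is finite and at least $1$. We shall bound $B$ by testing $u$ against Gaussians carried by the flow.

*The test functions.* Fix $x$, $t\in[0,1]$ and $\eta\in(0,1]$. For $0\le r\le1-t$, put
$$\ell=\sqrt{\eta^2+r},\quad\phi=\phi_{t,t+r},\quad A=A_\ell,\quad Q_0=Q(\phi(x),t+r),\quad S=A^{-1}Q_0A^{-\top}.$$
The matrix $S$ is continuous in $r$. By (III.3) and (Hc2), $K^{-1}I\le S\le KI$ if $\varepsilon_0$ is small. Let $G(y,r)$ be the Gaussian density with mean $x$ and covariance $\Sigma=\eta^2I+\int_0^rS$. Then
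$$\partial_rG=\tfrac12S:\nabla^2G,\qquad(1+|y-x|/\ell)\,|\nabla^jG|\le K\ell^{-j}\Gamma_\ell\quad(j\le4).$$

Define
$$J(y)=\left(\frac{\det M(\phi(y),t+r)}{\det M(y,t)}\right)^{1/2},\qquad\rho=J\det\nabla\phi .$$
One has $K^{-1}\le J\le K$ and $[J]_\alpha\le K\varepsilon$. Taking the trace of (Hc1) against $M^{-1}$ gives $-n\varepsilon\le\partial_r\log\rho\le0$. Thus $|\partial_r\rho|\le K\varepsilon$ and $|\rho-1|\le K\varepsilon r$.

Let $U(y,r)=u(\phi(y),t+r)$ and $c(r)=\int G\rho U\,dy\big/\int G\rho\,dy$. Then
$$\partial_rU=-\tfrac12(Q:\nabla^2u)(\phi(y),t+r),\qquad|U-c|\le KB(\ell+|y-x|).$$
For $j\in\{0,1,2\}$, let $G_j$ be any partial derivative of $G$ of order $j$ in $y$, and put $I_j(r)=\int G_j\,\rho\,(U-c)\,dy$. We claim that
$$|c'|\le K\varepsilon B\ell^{\alpha-1},\qquad|I_j'|\le K\varepsilon B\ell^{\alpha-1-j}. \tag{III.4}$$

*Proof of the claim.* Write $\approx$ for equality up to $O(\varepsilon B\ell^{\alpha-1-j})$, and note that $r\le\ell^2\le2$. Differentiation gives $I_j'+c'\int G_j\rho=X_1+X_2+X_3$, where
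$$X_1=\int G_j\,\partial_r\rho\,(U-c),\quad X_2=\tfrac12\int(S:\nabla^2G_j)\,\rho\,(U-c),\quad X_3=\int G_j\,\rho\,\partial_rU .$$
First, $|X_1|\le K\varepsilon B\ell^{1-j}$, so $X_1\approx0$.

Next, put $Z(y)=\nabla u(\phi(y),t+r)$, so that $\nabla U=Z\nabla\phi$. Replacing $\rho$ by $1$ in $X_2$ costs at most $K\varepsilon B\ell^{1-j}$. Integrating by parts and using (III.2), one has
$$X_2\approx-\tfrac12\int Z\,\nabla\phi\,S\,\nabla G_j\,dy\approx-\tfrac12\int ZQ_0A^{-\top}\nabla G_j\,dy .$$

For $X_3$, the change of variables $z=\phi(y)$ gives
$$X_3=-\tfrac12\int\varphi\,P:\nabla^2u\,dz,\qquad\varphi=G_j\circ\phi^{-1},\quad P=(J\circ\phi^{-1})\,Q .$$
Here $[P]_\alpha\le K\varepsilon$. We now freeze $P$ at $P_0=P(\phi(x))=J(x)Q_0$; this is the only place where $\alpha>1/2$ is used. Young's inequality [11] states that, for $\alpha>1/2$ and functions $p,q$ on an interval of length $\ell$,
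$$\Big|\int p\,dq\Big|\le K\big(\sup|p|+\ell^\alpha[p]_\alpha\big)\,\ell^\alpha[q]_\alpha .$$
Tile $\mathbb R^n$ by cubes of side $\ell$. On a cube at distance $m\ell$ from $\phi(x)$, the function $p=\varphi\,(P-P_0)_{ik}$ satisfies
$$\sup|p|+\ell^\alpha[p]_\alpha\le K\varepsilon\ell^{\alpha-n-j}e^{-m/K}.$$
Apply Young's inequality with $q=\partial_ku$ on the segments parallel to the $i$th axis. Then integrate over the other variables and sum over the cubes. The cost of freezing $P$ is at most $K\varepsilon B\ell^{2\alpha-1-j}\approx0$.

Integrating by parts and returning to the variable $y$ yields
$$X_3\approx\tfrac12\int ZQ_0(\nabla\phi)^{-\top}\nabla G_j\;\frac{J(x)}{J(y)}\,\rho\,dy\approx\tfrac12\int ZQ_0A^{-\top}\nabla G_j\,dy .$$
The last step uses (III.2) and $\rho J(x)/J(y)=1+O(\varepsilon(r+|y-x|^\alpha))$.

Thus $X_1+X_2+X_3\approx0$. Since $I_0=0$ and $\int G\rho\ge1/K$, the case $j=0$ gives the bound on $c'$. Since $|\int G_j\rho|\le K\ell^{-j}$, the rest of (III.4) follows.

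*The endpoint values.* Let $u_\eta$ be the convolution of $u(\cdot,t)$ with $\mathcal N(0,\eta^2I)$. At $r=0$, one has $c=u_\eta(x)$, while $-I_1$ and $I_2$ are the corresponding derivatives of $u_\eta$ at $x$.

At $r=1-t$, one has $U=\phi=\phi_{t,1}$. Replace $\rho$ by $1$, integrate by parts once, and use (III.2) and $\int\nabla G=0$. This shows that $-I_1$ is the corresponding column of $A$ up to $O(\varepsilon)$, and that $I_2=O(\varepsilon\eta^{\alpha-1})$.

At the same endpoint, $c=\int G\phi+O(\varepsilon)$. Let $G^s$ be the Gaussian density with mean $x$ and covariance $s\Sigma$, for $0<s\le1$. By (III.2),
$$\frac{d}{ds}\int G^s\phi=-\tfrac12\int(\nabla\phi-A_{\sqrt s\,\ell})\,\Sigma\,\nabla G^s=O(\varepsilon s^{-1/2}).$$
Hence $c=\phi_{t,1}(x)+O(\varepsilon)$.

Integrating (III.4) in $r$ now gives, with $A$ taken at $r=1-t$,
$$|u_\eta(x)-\phi_{t,1}(x)|+|\nabla u_\eta(x)-A|\le K\varepsilon B,\qquad|\nabla^2u_\eta(x)|\le K\varepsilon B\eta^{\alpha-1}. \tag{III.5}$$

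*Closing the estimate.* Since $u_\eta$ is a Gaussian convolution of $u_{\eta/\sqrt2}$, (III.5) implies $|\nabla^3u_\eta|\le K\varepsilon B\eta^{\alpha-2}$. The identity $\partial_\eta u_\eta=\eta\Delta u_\eta$ then gives $|\nabla u-\nabla u_\eta|\le K\varepsilon B\eta^\alpha$. Choosing $\eta=|x-y|$, one obtains
$$|\nabla u(x,t)-\nabla u(y,t)|\le K\varepsilon B|x-y|^\alpha\qquad(|x-y|\le1).$$
Also $|\nabla u|\le K+K\varepsilon B$ by (III.5). Therefore $B\le K+K\varepsilon B$, and $B\le K$ if $\varepsilon_0$ is small. Letting $\eta\to0$ in (III.5) and using (III.3),
$$|u(x,t)-\phi_{t,1}(x)|\le K\varepsilon,\qquad|\nabla u(x,t)v|_{M(\phi_{t,1}(x),1)}\le(1+K\varepsilon)|v|_{M(x,t)}. \tag{III.6}$$

Finally, consider the martingale
$$Y_t=u(a(t),t)-u(x_0,0)=\int_0^t\nabla u\,\sigma\,dW.$$
Its integrand is bounded by $K$, so $\|Y_t\|_4\le K$. By (III.6), $a(1)=\phi_{0,1}(x_0)+Y_1+O(\varepsilon)$ and $|\phi_{t,1}(a(t))-\phi_{0,1}(x_0)|\le|Y_t|+K\varepsilon$. Itô's isometry, (III.6), (Hc2) and (Hc3) give
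$$\mathbb E|Y_1|^2_{M(\phi_{0,1}(x_0),1)}\le\int_0^1\mathbb E\big[(1+K\varepsilon)^2+K\varepsilon(1+|Y_t|)^\alpha\big]dt\le1+K\varepsilon .$$
Since $(1-e^{-2\lambda})/(2\lambda)\ge1-\varepsilon$, one may take $\xi=(1-K\varepsilon)Y_1$ with a suitable $K$. $\square$

The continuous theorem follows by sampling with a well-chosen positive time step.

**Theorem 2.** *Assume (Hc1)–(Hc3), and put $h=H(C/\Lambda)^{\alpha/2}$. Let $a,b$ be independent trajectories of (III.1) whose initial points are at distance $d_0$ in the metric $M(0)$. Then, for all $T\ge0$,*
$$\|d_{M(T)}(a(T),b(T))\|_2\le\sqrt{e^{-2\lambda T}d_0^2+\frac C\lambda\big(1-e^{-2\lambda T}\big)}+K\frac{\sqrt{C\Lambda}}\lambda\big(h^{1/6}+h^{1/\alpha}\big). \tag{III.7}$$

*Proof.* One may assume $T>0$ and, by letting $H$ decrease to $0$ afterwards, $h>0$. Put
$$s=c_0\min(h^{1/3},h^{-2/\alpha}),\qquad\tau_0=s/\Lambda,\qquad\delta_0=H(C\tau_0)^{\alpha/2}=hs^{\alpha/2},$$
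where $c_0(n,\alpha,\beta)$ is so small that $s,\delta_0\le\min(\varepsilon_0,1/2)$. Divide $[0,T]$ into $N=\lceil T/\tau_0\rceil$ intervals of length $\tau\le\tau_0$.

On each interval, measure time in units of $\tau$ and space in units of $\sqrt{C\tau}$. The constants $(C,\Lambda,H)$ become $(1,\Lambda\tau,H(C\tau)^{\alpha/2})$, so Proposition 3 applies. The sampled system therefore satisfies (Hd1) and (Hd2), with $\kappa=K$ and
$$\mu=e^{-2\lambda\tau},\qquad D=\frac{C(1-\mu)}{2\lambda},\qquad\bar e=K\sqrt{C\tau_0}\,(\delta_0+s).$$

Either $N=1$ or $\tau\ge\tau_0/2$, so $\sum_{j<N}\mu^{j/2}\le K/(\lambda\tau_0)$. Theorem 1 gives the first term of (III.7), with an error of at most
$$K\frac{\sqrt{C\Lambda}}\lambda\,s^{-1/2}\big(\delta_0^{1/3}+s\big).$$
The factor $s^{-1/2}(\delta_0^{1/3}+s)$ is at most $Kh^{1/6}$ if $h\le1$, and at most $Kh^{1/\alpha}$ if $h\ge1$. $\square$

**Remark 3.1 [Small noise].** When $C\to0$ with the other parameters fixed, (III.7) gives $\limsup_{T\to\infty}\mathbb E\,d_M^2\le(1+o(1))\,C/\lambda$, uniformly over the class. The constant stated in [3] is thus asymptotically correct under (Hc1)–(Hc3). We do not claim that the exponent $1/6$ is optimal.

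**Remark 3.2 [The role of $\Lambda$].** If $b$ is noise-free, the same proof gives (III.7) with $C/(2\lambda)$ under the square root. In this version, the dependence on $\Lambda$ cannot be removed. Take $n=2$, $\sigma=I$ and $0<r<1$. Consider the drift that reads $\dot y=(-y_1,-y_2/r^2)$ in the coordinates
$$y=(x_1+\psi(x_2),\,x_2),\qquad \psi(z)=r^\alpha\sqrt{r^2+z^2}.$$
In the pulled-back Euclidean metric, $\lambda=1$, and $\beta,C,H$ can be chosen independently of $r$. But $x_2$ has stationary variance $r^2/2$, so the stationary mean of $y_1$ is $\frac12\mathbb E\psi''(x_2)$, a positive constant times $r^{\alpha-1}$.

## IV. Universality at exponent 1/2

Fix $n\ge1$, $\lambda>0$ and a constant matrix $\sigma\ne0$, possibly of rank one. Let $a^f$ denote a solution of $da=f\,dt+\sigma\,dW$. Call $f(x,t)$ *admissible* if it is smooth, $2\pi$-periodic in $t$, and equal to $-\lambda x$ for $x$ outside a compact set. Admissible fields satisfy the Lipschitz and growth conditions of [3]. For two such fields, put
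$$\Delta_T(f,g)=\sup_{x,t_0}\Big\|\sup_{t_0\le t\le t_0+T}|a^f(t)-a^g(t)|\Big\|_2,$$
where both solutions start from $x$ at time $t_0$ and are driven by the same $W$. This quantity satisfies the triangle inequality.

We first show that a small traveling distortion of the coordinates adds a drift of order one to the noisy dynamics.

**Proposition 4.** *Let $f$ be admissible, let $V,v\in C_c^\infty(\mathbb R^n,\mathbb R^n)$, and let $k\in\mathbb R^n$ satisfy $|\sigma^\top k|^2=2$. For $\ell^{-2}$ a large integer, put*
$$\theta=\frac{k\cdot x}\ell-\frac t{\ell^2},\qquad\chi(x,t)=x+\ell^{3/2}V(x)(\cos\theta+\sin\theta),$$
$$f_\ell=(\nabla\chi)^{-1}\big(f(\chi,t)-\partial_t\chi\big).$$
*Then $f_\ell$ is admissible, and $y=\chi(x,t)$ transforms $\dot x=f_\ell$ into $\dot y=f$. Moreover, for fixed $T$ and as $\ell\to0$,*
$$\Delta_T(f_\ell+v,\ f+w+v)=O(\ell^{1/2}),\qquad\text{where }w=-\tfrac12(k\cdot V)V .$$

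*Proof.* All remainders below are uniform in $(x,t)$ and vanish outside the support of $V$. With $\gamma=\cos\theta-\sin\theta$, one has
$$\nabla\chi=I+\ell^{1/2}\gamma Vk^\top+O(\ell^{3/2}),\qquad\partial_t\chi=-\ell^{-1/2}\gamma V .$$
Thus $\chi(\cdot,t)$ is a diffeomorphism for small $\ell$, and the first two assertions follow. Expanding the inverse gives
$$f_\ell=f+\ell^{-1/2}\gamma V+2\gamma^2w+O(\ell^{1/2}). \tag{IV.1}$$

Let $\mathcal L=\partial_t+(f_\ell+v)\cdot\nabla+\frac12\sigma\sigma^\top:\nabla^2$, and consider the correctors
$$p_1=\ell^{3/2}V\cos\theta,\qquad p_2=\frac{\ell^2}{10}\,w\,(3\cos2\theta-\sin2\theta).$$
On functions of $\theta$, the operator $\partial_t+\frac12\sigma\sigma^\top:\nabla^2$ acts as $\ell^{-2}(\partial_\theta^2-\partial_\theta)$. Using (IV.1) for the transport term, one finds
$$\mathcal Lp_1=-\ell^{-1/2}\gamma V+2\gamma\sin\theta\;w+O(\ell^{1/2}),$$
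$$\mathcal Lp_2=(\sin2\theta-\cos2\theta)\,w+O(\ell^{1/2}).$$
Since $2\gamma^2+2\gamma\sin\theta=1+\cos2\theta-\sin2\theta$, the oscillating terms cancel:
$$\mathcal L(x+p_1+p_2)=f+w+v+O(\ell^{1/2}).$$

The correctors and their gradients are $O(\ell^{1/2})$. By Itô's formula and Doob's inequality, $a=a^{f_\ell+v}$ therefore satisfies
$$a(t)=x+\int_{t_0}^t(f+w+v)(a(s),s)\,ds+\sigma\big(W(t)-W(t_0)\big)+R_t,$$
with $\|\sup_{t_0\le t\le t_0+T}|R_t|\|_2=O(\ell^{1/2})$. The field $f+w+v$ is Lipschitz and independent of $\ell$, so Gronwall's lemma concludes the proof. $\square$

The added drift is quadratic in $V$, whereas the $C^{1/2}$ size of the distortion of the metric is linear in $V$. Distortions at well-separated scales add their drifts, but their $C^{1/2}$ norms do not accumulate. Many small distortions can thus produce any prescribed drift.

**Theorem 3.** *Let $g:\mathbb R^n\to\mathbb R^n$ be smooth and globally Lipschitz, and let $\varepsilon,T,R>0$. There are an admissible field $f$ and a smooth $2\pi$-periodic family of diffeomorphisms $\Phi(\cdot,t)$ with the following properties.*

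1. *The change of variables $y=\Phi(x,t)$ transforms $\dot x=f$ into $\dot y=-\lambda y$. Hence the flat metric $M=\nabla\Phi^\top\nabla\Phi$ satisfies (Hc1) with $\Lambda=\lambda$.*
2. *One has $\sup|\Phi-x|+\sup|M-I|+[M]_{1/2}\le\varepsilon$.*
3. *Solutions with the same noise and the same initial point $|x|\le R$ satisfy $\|\sup_{t\le T}|a^f(t)-a^g(t)|\|_2\le\varepsilon$. If $g$ is admissible, then $\Delta_T(f,g)\le\varepsilon$.*

*Proof.* It suffices to treat admissible $g$. Indeed, let $\zeta_0$ be a smooth cutoff equal to $1$ near the origin. The fields $\zeta_0(x/L)(g+\lambda x)-\lambda x$ are admissible, have a common Lipschitz constant for $L\ge1$, and agree with $g$ on growing balls. By Gronwall's lemma, their solutions converge to those of $g$ as $L\to\infty$, in the sense of property 3.

*Splitting the drift.* Let $v=g+\lambda x$, which has compact support. Choose $k$ with $|\sigma^\top k|^2=2$, a vector $z$ with $k\cdot z=1$, and a smooth cutoff $\zeta$ equal to $1$ on the support of $v$. Put
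$$V_\pm=\zeta z\pm\big(v-\tfrac12(k\cdot v)z\big).$$
Direct expansion gives
$$v=\tfrac12(k\cdot V_+)V_+-\tfrac12(k\cdot V_-)V_- .$$
Fix a large integer $N$. For $1\le j\le2N$, let $(k_j,V_j)$ be $(-k,V_+/\sqrt N)$ if $j$ is odd, and $(k,V_-/\sqrt N)$ if $j$ is even. Put $w_j=-\frac12(k_j\cdot V_j)V_j$ and $v_j=\sum_{i>j}w_i$. Then $v_0=v$ and $v_{2N}=0$.

*The iteration.* Start from $f_0=-\lambda x$, $\Phi_0=x$ and $\ell_0=1$. At step $j$, apply Proposition 4 to $(f_{j-1},V_j,v_j,k_j)$ at a scale $\ell_j\le\ell_{j-1}/4$. This gives a map $\chi_j$ and a field $f_j$. Put $\Phi_j(x,t)=\Phi_{j-1}(\chi_j(x,t),t)$, so that $\Phi_j$ transforms $\dot x=f_j$ into $\dot y=-\lambda y$. For $\ell_j$ small enough,
$$\Delta_T(f_j+v_j,\ f_{j-1}+v_{j-1})\le\frac\varepsilon{2N},\qquad|\Phi_j-\Phi_{j-1}|\le\frac{\ell_j}{\sqrt N}. \tag{IV.2}$$

Assume inductively that $|\nabla\Phi_{j-1}|\le2$. The increment $E_j=\nabla\Phi_j-\nabla\Phi_{j-1}$ equals
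$$\nabla\Phi_{j-1}(\chi_j)\,(\nabla\chi_j-I)+\big(\nabla\Phi_{j-1}(\chi_j)-\nabla\Phi_{j-1}\big).$$
Hence there is $m>0$, depending only on $k$ and $V_\pm$, such that
$$|E_j|\le\frac m{\sqrt N}\,\ell_j^{1/2}+O(\ell_j^{3/2}),\qquad|\nabla E_j|\le\frac m{\sqrt N}\,\ell_j^{-1/2}+O(1).$$
The constants in these remainders depend on the earlier steps, but not on $\ell_j$. Choose $\ell_j$ so small that each remainder is at most the term preceding it. Since $\ell_i\le4^{-i}$, one gets $|\nabla\Phi_j-I|\le2m/\sqrt N$. The induction therefore continues if $N\ge4m^2$.

*The final estimates.* Let $f=f_{2N}$ and $\Phi=\Phi_{2N}$. Property 1 holds by construction, and summing (IV.2) gives $\Delta_T(f,g)\le\varepsilon$. If $|x-y|=r$, then
$$|\nabla\Phi(x,t)-\nabla\Phi(y,t)|\le\frac{4m}{\sqrt N}\sum_j\min\big(\ell_j^{1/2},\,r\ell_j^{-1/2}\big)\le\frac{16m}{\sqrt N}\,r^{1/2},$$
because the terms with $\ell_j\le r$ and those with $\ell_j>r$ each sum to at most $2r^{1/2}$. All three quantities in property 2 are thus $O(N^{-1/2})$, and it remains to take $N$ large. $\square$

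The first consequence is that no steady-state bound is possible.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $R>0$, there is an admissible system with properties 1 and 2 of Theorem 3 such that independent trajectories from any two initial points satisfy*
$$\liminf_{t\to\infty}\ \mathbb E|a(t)-b(t)|^2\ge R .$$
*This system satisfies all the hypotheses of Theorem 2 of [3], with rate $\lambda$, metric lower bound $1-\varepsilon$, and $C=(1+\varepsilon)\,\mathrm{tr}(\sigma^\top\sigma)$.*

*Proof.* Fix $0<\lambda'<\lambda$, and let $g(x)=-\nu(|x|)\,x$. Here $\nu$ is smooth and nondecreasing, equals $\lambda'$ on $[0,L]$, and equals $\lambda$ beyond $L+1$. The field $g$ is admissible and contracts at rate $\lambda'$ in the Euclidean metric.

Apply Theorem 3 with $e^{-\lambda'T}=1/2$. For solutions with the same noise and initial point, put $q(t)=\|a^f(t)-a^g(t)\|_2$. Then $q\le\varepsilon$ on $[0,T]$. Comparing both solutions with the solution for $g$ started from $a^f(t)$ gives $q(t+T)\le\varepsilon+q(t)/2$. Hence $q\le2\varepsilon$ at all times.

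Let $o$ solve $do=-\lambda'o\,dt+\sigma\,dW$. One has
$$\frac d{dt}|a^g-o|\le-\lambda'|a^g-o|+\lambda\,|o|\,\mathbf 1_{\{|o|>L\}} .$$
So $\limsup\|a^g-o\|_2\le\varepsilon$ if $L$ was chosen large enough, independently of the initial point.

The mean square distance between two independent copies of $o$ tends to $\mathrm{tr}(\sigma^\top\sigma)/\lambda'$. Therefore
$$\liminf_{t\to\infty}\|a(t)-b(t)\|_2\ge\sqrt{\mathrm{tr}(\sigma^\top\sigma)/\lambda'}-6\varepsilon,$$
and $\lambda'$ may be taken arbitrarily small. The last assertion follows from admissibility and properties 1 and 2. $\square$

The second consequence identifies the threshold. Let $g(x)$ be smooth, with bounded derivatives of each order $\ge1$. Call $g$ an *$\alpha$-limit* if there are systems $(f_i,M_i)$, smooth as in Section III, such that:

- (Hc1) holds with the given $\lambda$ and some $\Lambda$ independent of $i$;
- $\sup|M_i-I|+[M_i]_\alpha\to0$;
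- $\|a^{f_i}(t)-a^g(t)\|_2\to0$ for every initial point and every $t$.

**Theorem 5.** *Assume that $\sigma\sigma^\top$ is invertible. If $0<\alpha\le1/2$, every such $g$ is an $\alpha$-limit. If $1/2<\alpha<1$, then $g$ is an $\alpha$-limit if and only if it contracts at rate $\lambda$ in the Euclidean metric.*

*Proof.* For $\alpha\le1/2$, use Theorem 3 and the inequality $[M]_\alpha\le[M]_{1/2}+2\sup|M-I|$.

Let $\alpha>1/2$. If $g$ is contracting, take $f_i=g$ and $M_i=I$. Conversely, let $g$ be an $\alpha$-limit. For large $i$, Theorem 2 applies with a fixed $\beta$, with $H_i\to0$, and with $C_i\to C=\mathrm{tr}(\sigma^\top\sigma)$. In the limit, independent trajectories of $g$ started at $x$ and $y$ satisfy
$$\mathbb E|a(t)-b(t)|^2\le e^{-2\lambda t}|x-y|^2+\frac C\lambda\big(1-e^{-2\lambda t}\big).$$
The two sides agree at $t=0$. Comparing their derivatives there gives
$$2(x-y)\cdot(g(x)-g(y))+2C\le-2\lambda|x-y|^2+2C,$$
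which is Euclidean contraction at rate $\lambda$. $\square$

**Remark 4.1 [Consistency with earlier bounds].** Each system in Theorem 3 is smooth and globally Lipschitz. However, its Lipschitz constant and the derivatives of its metric are not bounded uniformly in $\varepsilon$. The construction therefore does not conflict with [4], [5].

**Example.** For $\alpha<1/2$, the failure of every bound also occurs for autonomous systems. Take $n=2$, $\sigma=\sqrt2\,I$ and $\nu\in C_c^\infty(0,\infty)$. In Proposition 4, use $f=-\lambda x$, $v=0$ and
$$V=\nu(|x|)\frac x{|x|},\qquad k(x)=-\frac x{|x|},\qquad\theta=-\frac{|x|}\ell+\arg x-\frac t{\ell^2}.$$
On the support of $V$, one has $\nabla\theta=k/\ell+O(1)$ and $\nabla^2\theta=O(1/\ell)$. The additional terms fall within the remainders of that proof. Thus the trajectories of $f_\ell$ converge to those of
$$g(x)=-\lambda x+\tfrac12\nu(|x|)^2\frac x{|x|}.$$

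The diffusion with drift $g$ is ergodic, with stationary density proportional to
$$\exp\Big(-\tfrac\lambda2|x|^2+\tfrac12\int_0^{|x|}\nu^2\Big).$$
If $\nu$ is a large bump supported in $[L,L+1]$, nearly all of this mass lies outside the disk of radius $L$. By rotational symmetry, two independent trajectories from the origin satisfy $\mathbb E|a(T)-b(T)|^2=2\mathbb E|a(T)|^2>L^2$ for some $T$. The bound $\mathbb E|a(T)-b(T)|^2>L^2$ then also holds for $f_\ell$ when $\ell$ is small.

Now let $\Omega$ be the rotation by $\pi/2$, let $R_t=e^{t\Omega/\ell^2}$, and put $\chi_0=\chi(\cdot,0)$. Then $\chi(x,t)=R_t\chi_0(R_t^{-1}x)$. In the rotating frame $z=R_t^{-1}x$, the system becomes
$$dz=-(\nabla\chi_0)^{-1}\big(\lambda I+\ell^{-2}\Omega\big)\chi_0(z)\,dt+\sqrt2\,d\tilde W,$$
where $\tilde W$ is again a Wiener process. Distances between trajectories are unchanged.

This system is autonomous. It satisfies (Hc1) with $\Lambda=\lambda$ in the time-independent metric $M=\nabla\chi_0^\top\nabla\chi_0$, for which
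$$\sup|M-I|+[M]_\alpha=O(\ell^{1/2-\alpha})\to0.$$
Yet its mean square distance at time $T$ exceeds the arbitrary number $L^2$.

## V. Conclusion

Contraction in a metric that is only known to be $C^{1/2}$-close to the identity does not restrict the drift of the noisy dynamics, and gives no mean square bound. Above exponent $1/2$, under (Hc1)–(Hc3), the bound stated by Pham and Slotine is recovered up to an explicit error. We have not determined whether Theorem 2 extends to degenerate noise, whether $\Lambda$ can be dispensed with in dimension one, or what happens for autonomous systems at exponent exactly $1/2$.
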